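\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\tV}{\tilde V}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{The Price of Narrowness in Weight Normalized\\ Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much norm a ReLU network must spend to replace width by depth. Consider $L_{p,q}$ weight normalized networks of width $w$ and unlimited depth in dimension $m\ge2$. Let $\Gamma$ be the least capacity at which they approximate every bounded 1-Lipschitz function uniformly within $\eps$, where the capacity is the product of layer norms in the generalization bound of Xu and Wang. For all $w\ge w_0(m)$ we prove that
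\[
\log\Gamma\asymp\log\frac1\eps+\frac{\eps^{-m/2}}{w\sqrt{\min(p^*,q)}},\qquad \frac1p+\frac1{p^*}=1,
\]
with constants that depend only on $m$. At fixed width the capacity is therefore polynomial for the $L_{1,\infty}$ normalization and exponential for every other one, including the Frobenius norm. The lower bound is topological. For $q\le p^*$, the exponential cost disappears when the error is measured in the mean.
\end{abstract}

\section{Introduction}
Two facts are often cited in favor of deep neural networks (DNNs) with rectified linear units (ReLU). The first is that depth can stand in for width: networks of bounded width are universal \cite{hanin}, attain optimal approximation rates \cite{yarotsky}, and simulate wide networks with few additional parameters \cite{vardi}. The second is that generalization is controlled by a product of layer norms \cite{golowich,neyshabur}. Xu and Wang \cite{xu} combined the two for $L_{p,q}$ weight normalized DNNs (WN-DNNs) with a bias neuron in every layer. Their Lemma 1 rewrites any shallow network as a WN-DNN of width $2m+4$, where $m$ is the input dimension. Under the $L_{1,\infty}$ normalization this costs a factor of two in norm. Under any other normalization it puts into their generalization bound a factor that is exponential in the number of neurons. They took this as evidence for $L_{1,\infty}$, but the comparison concerns one construction only. It leaves a basic question: is the exponential cost a defect of that construction, or must every narrow network pay it?

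We show that every narrow network must pay an exponential cost, and we find the order of the exponent jointly in the accuracy $\eps$, the width $w$, and the pair $(p,q)$. No restriction is placed on the depth, and the lower bounds hold even if the biases are left out of the norm. The results cover the Frobenius norm and the $L_{2,\infty}$ normalization of \cite{salimans}.

The earlier lower bounds that we know for this problem are polynomial in $1/\eps$. For the $L_{1,\infty}$ norm, $k$ hidden layers and $m>2$, a Rademacher complexity argument shows that the product of norms must be of order at least $\eps^{1-m/2}/\sqrt k$ \cite{jiao}. Polynomial upper bounds with growing width appear in \cite{jiao,maiale,yang}. For narrow networks, \cite{hernandez} bounds the size of the parameters needed for approximation in the mean. Topological obstructions are known for width at most $m$ \cite{hanin,johnson}, where universality itself fails; ours acts at every width. Closest to our method is the observation that small Frobenius or Schatten norms force some layers of a deep network to have nearly low rank \cite{golowich,jacot,timor}. Section \ref{sec:lower} explains why that observation alone does not give an exponential bound.

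Our contributions are the following.
\begin{enumerate}
\item We determine the logarithm of the capacity needed to approximate Lipschitz functions, up to constants depending only on $m$ (Theorem \ref{thm:main}). This separates $L_{1,\infty}$ exponentially from all other $L_{p,q}$ normalizations.
\item We prove that the exponential factor in \cite[Lemma 1]{xu} is necessary, and that at fixed width its exponent has the right order (Theorem \ref{thm:shallow}).
\item We show that $L_{1,\infty}$ is the only normalization under which $x_1^2+x_2^2$ is a limit of networks of bounded width and capacity (Proposition \ref{prop:square}).
\item We show that for $q\le p^*$, bounded width and polynomial capacity suffice if the network may fail on a set of small measure (Proposition \ref{prop:mean}).
\end{enumerate}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:lower} develops the lower bound, and Section \ref{sec:approx} gives the matching construction and the consequences. Complete proofs are in the supplementary material.

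\section{Preliminaries}\label{sec:prelim}
This section recalls the classes of \cite{xu} and defines the quantity that we study. Throughout, $m\ge2$, $\X=[-1,1]^m$, and $\norm{f}_\infty$ is the supremum of $|f|$ on $\X$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$ unless stated otherwise. We write $s^*$ for the exponent conjugate to $s$.

A network with $k$ hidden layers of widths $d_1,\dots,d_k$ computes
\[
h=T_{k+1}\circ\sigma\circ T_k\circ\cdots\circ\sigma\circ T_1,\qquad T_i(u)=W_i^Tu+B_i=\tV_i^T(1,u^T)^T,
\]
where $\sigma(t)=\max(t,0)$ acts on each coordinate. A column of $\tV_i$ holds the bias and the incoming weights of one neuron. The width of the network is $\max_{1\le i\le k}d_i$.

\paragraph{The $L_{p,q}$ WN-DNNs.}
For a matrix $A$, let $\norm{A}_{p,q}$ be the $\ell_q$ norm of the vector of the $\ell_p$ norms of its columns. Fix $p\in[1,\infty)$ and $q\in[1,\infty]$. The class $\N^{k,d}_{p,q,c,c_o}$ consists of the functions $\X\to\R$ computed with $\norm{\tV_i}_{p,q}=c$ for $i\le k$ and $\norm{\tV_{k+1}}_{p,q}\le c_o$. Put
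\[
\theta=\Big[\frac1{p^*}-\frac1q\Big]_+,\qquad r=\min(p^*,q),\qquad\text{so that}\quad\frac1r=\frac1q+\theta .
\]
Then $r=\infty$ exactly when $(p,q)=(1,\infty)$. Both $L_{2,2}$ and $L_{2,\infty}$ have $r=2$.

\paragraph{The Capacity.}
We call
\[
c_o\,c^k\prod_{i=1}^kd_i^{\theta}
\]
the \emph{capacity} of $\N^{k,d}_{p,q,c,c_o}$. This is the norm factor in the Rademacher complexity bound \cite[Proposition 2]{xu}. For $q\le p^*$ it is the plain product of the layer norms. For $q>p^*$ the width factors cannot be dropped from such a bound \cite{neyshabur}. Let $\N_{p,q}(w,\gamma)$ be the union of all these classes with width at most $w$ and capacity at most $\gamma$. The union runs over all depths and all $c,c_o>0$.

Let $\Lip$ be the set of $f:\X\to[-1,1]$ with $|f(x)-f(y)|\le\norm{x-y}_\infty$, and define
\[
\Gamma_{p,q}(w,\eps)=\inf\big\{\gamma:\ \text{every }f\in\Lip\text{ has an }h\in\N_{p,q}(w,\gamma)\text{ with }\norm{f-h}_\infty\le\eps\big\}.
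\]

\paragraph{A Motivating Example.}
A layer that copies two nonnegative numbers by the identity matrix contributes $2^{1/r}$ to the capacity. One might conclude that for $r<\infty$, a network of capacity $\gamma$ has only $O(r\log\gamma)$ useful layers. This is false. For $z\ge0$, $|b|\le2$ and $|a|\le N^{-2}$, write
\begin{equation}\label{eq:kink}
z+a\,\sigma(z-b)=\sigma(z)+Na\cdot\sigma\Big(\frac{z-b}{N}\Big).
\end{equation}
In a composition of $N$ such maps, each layer has $L_{1,1}$ norm at most $1+5/N$. The product of the norms is bounded, yet the composition stores $N$ real parameters at a polynomially small scale. A lower bound has to explain why these parameters are useless for uniform approximation.

\medskip
We prove the lower bounds for a larger class. For $s\in[1,\infty]$, let $\M_s(w,\gamma)$ consist of the functions on $\X$ computed by networks of width at most $w$, of any depth and with \emph{arbitrary biases}, such that
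\[
\norm{W_i}_{s^*,s}\le1\quad(i\le k),\qquad\norm{W_{k+1}}_{s^*}\le\gamma .
\]
By H\"older's inequality, each hidden layer of such a network is 1-Lipschitz for the $\ell_s$ norm, and the output layer is $\gamma$-Lipschitz.

\begin{lemma}\label{lem:relax}
$\N_{p,q}(w,\gamma)\subseteq\M_s(w,\gamma)$ for every $s\in[r,p^*]$.
\end{lemma}

\section{Estimating the Capacity from Below}\label{sec:lower}
In this section we bound $\Gamma_{p,q}(w,\eps)$ from below. The starting point is that for $r<\infty$, a normalized layer can preserve length but must shrink area. For $U\in\R^{d\times2}$ with rows $U_j$, define
\[
|U|_r=\Big(\sum_j\norm{U_j}_2^r\Big)^{1/r},\qquad\A(U)=\inf\big\{|US|_r^2:\ S\in\R^{2\times2},\ \det S=1\big\},
\]
and put $\bar r=\max(r,2)$.

\begin{lemma}\label{lem:area}
If $r<\infty$ and $\norm{W}_{r^*,r}\le1$, then $\A(W^TU)\le2^{-2/\bar r}\A(U)$.
\end{lemma}

For $r=2$ this follows from the arithmetic--geometric mean inequality for singular values. The general case uses the position of Lewis \cite{lewis}.

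A scalar function sweeps out no area, so we apply the lemma to pairs of functions. A \emph{slice} is a square obtained from $\X$ by fixing $x_3,\dots,x_m$. Call $F,F':\X\to\R$ \emph{$\delta$-transversal} if some slice contains a rectangle $Q$ such that the map $(F,F'):Q\to\R^2$ is affine and its image contains a closed axis-parallel square of half-side $\delta$.

\begin{proposition}\label{prop:count}
Let $r<\infty$, $w\ge m$, $\gamma\ge1$ and $0<\eps\le1/2$. Suppose that $F_1,\dots,F_M$ are pairwise $3\eps$-transversal, and that each is within uniform distance $\eps$ of a member of $\M_r(w,\gamma)$. Then
\[
\log M\le2Kw^2\log\frac{5Kwm\gamma}{\eps},\qquad\text{where }K=\Big\lceil\bar r\log_2\frac{4\gamma}{\eps}\Big\rceil .
\]
\end{proposition}
\begin{proof}[Proof sketch]
If $M$ is larger, two of the networks nearly agree in their first $K$ layers. Attach the remaining layers of both to one copy of these $K$ layers. The resulting map into $\R^2$ is within $2\eps$ of a transversal pair, so by Brouwer's theorem it covers an area of at least $4\eps^2$. By Lemma \ref{lem:area}, the shared layers allow it an area of at most $\eps^2$.
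\end{proof}

The set $\Lip$ contains $\exp(\Omega(\eps^{-m}))$ pairwise $3\eps$-transversal functions, obtained by placing small pyramids on a tilted plane. This gives the second term of the next bound. The first term comes from a one-dimensional argument.

\begin{proposition}\label{prop:lower}
For all $p,q$, all $w\ge m$ and $0<\eps\le1/100$,
\[
\log\Gamma_{p,q}(w,\eps)\gtrsim\log\frac1\eps+\frac{\eps^{-m/2}}{w\sqrt r}.
\]
The same bound holds with $\M_r(w,\gamma)$ in place of $\N_{p,q}(w,\gamma)$.
\end{proposition}

\paragraph{Comparison with \cite{golowich,jacot}.}
Golowich, Rakhlin and Shamir \cite{golowich} also split a network into an initial part and a Lipschitz remainder. They replace one of the first $K$ weight matrices by a matrix of rank one. For the Frobenius norm the resulting error is of order $\gamma\sqrt{\log\gamma/K}$. Accuracy $\eps$ then requires $K$ to be polynomial in $\gamma/\eps$, and counting the parameters of $K$ layers can only give a polynomial bound on $\gamma$. Area decays geometrically, so our $K$ is logarithmic. Jacot \cite{jacot} bounds the cost of a network from below by the rank and the pseudo-determinant of its Jacobian. For a scalar target that rank is at most one. We obtain a map of rank two by joining two different networks, and Brouwer's theorem lets us use it when only uniform approximation is assumed.

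\section{Approximation Properties}\label{sec:approx}
We now match Proposition \ref{prop:lower} by a construction.

\begin{proposition}\label{prop:upper}
There is $w_0=w_0(m)\ge m$ such that for all $p,q$, all $w\ge w_0$ and $0<\eps\le1/100$,
\[
\log\Gamma_{p,q}(w,\eps)\lesssim\log\frac1\eps+\frac{\eps^{-m/2}}{w\sqrt r}.
\]
The normalization constant $c>0$ of the networks can be prescribed.
\end{proposition}
\begin{proof}[Proof sketch]
We follow the scheme of \cite{yarotsky,shen}, which rests on bit extraction \cite{bmm}, and arrange it so as to control the norms. The target is described by $O(\eps^{-m})$ ternary digits, which we pack into numbers of $D$ digits each. Unpacking one number costs $e^{O(D)}$. Three layers of width $w$ can store on the order of $w^2$ numbers. We put such blocks in series and scale their weights down until the few neurons that carry data past them dominate the norm. Each block then costs only $e^{O(1/r)}$. For $D\ge\log(1/\eps)$, the logarithm of the capacity is
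\[
O\Big(D+\frac{\eps^{-m}}{D\,w^2\,r}\Big),
\]
and it remains to choose $D$.
\end{proof}

Propositions \ref{prop:lower} and \ref{prop:upper} together give the main result.

\begin{theorem}\label{thm:main}
For all $p\in[1,\infty)$, $q\in[1,\infty]$, $w\ge w_0(m)$ and $0<\eps\le1/100$,
\[
\log\Gamma_{p,q}(w,\eps)\asymp\log\frac1\eps+\frac{\eps^{-m/2}}{w\sqrt{\min(p^*,q)}},
\]
with constants that depend only on $m$.
\end{theorem}

The formula contains the following cases.
\begin{enumerate}[label=(\alph*)]
\item $(p,q)=(1,\infty)$, fixed width: the capacity is polynomial in $1/\eps$, as in \cite{xu}.
\item Any other $(p,q)$, fixed width: the capacity is $\exp(\Theta(\eps^{-m/2}))$. Equivalently, the worst-case error at capacity $\gamma$ is of order $(\log\gamma)^{-2/m}$.
\item Any other $(p,q)$, growing width: polynomial capacity is possible if and only if the width is of order at least $\eps^{-m/2}/\log(1/\eps)$.
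\item $p=1$, fixed width, growing $q$: polynomial capacity is possible if and only if $q$ is of order at least $\eps^{-m}/\log^2(1/\eps)$.
\end{enumerate}

\paragraph{Representing Shallow Networks.}
Let $\mathcal S_N$ be the set of functions $\sum_{i=1}^Nc_i\sigma(a_i^Tx+b_i)$ with $\sum_i|c_i|\le1$ and $\norm{(b_i,a_i^T)}_1=1$. With $N$ hidden layers, \cite[Lemma 1]{xu} represents each of them with width $2m+4$, $c=(2m+4)^{1/q}$ and $c_o=2$. In our notation,
\begin{equation}\label{eq:xu}
\mathcal S_N\subseteq\N_{p,q}\big(2m+4,\ 2(2m+4)^{N/r}\big).
\end{equation}
At fixed width, the exponent $N/r$ cannot be improved.

\begin{theorem}\label{thm:shallow}
Let $r<\infty$, $w\ge m$, $N\ge2$ and $\gamma\ge1$. If $\mathcal S_N$ lies in the uniform closure of $\N_{p,q}(w,\gamma)$, then
\[
\gamma\ge\frac1N\exp\Big(\frac{\kappa N}{r\,w^2}\Big),
\]
where $\kappa>0$ depends only on $m$.
\end{theorem}

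\paragraph{An Explicit Target.}
The bounds above come from counting. A weaker separation is already visible on one polynomial.

\begin{proposition}\label{prop:square}
The function $F(x)=x_1^2+x_2^2$ lies in the uniform closure of $\N_{1,\infty}(2m+4,24)$. If $(p,q)\ne(1,\infty)$, then for every $w$ there is $a=a(p,q,w,m)$ such that $\norm{F-h}_\infty\ge\gamma^{-a}$ for all $\gamma\ge2$ and all $h\in\N_{p,q}(w,\gamma)$.
\end{proposition}

\paragraph{Issues on the Error Criterion.}
Like \cite[Theorem 2]{xu}, Theorem \ref{thm:main} concerns the uniform error. This matters, because the parameters stored by \eqref{eq:kink} become usable as soon as a small exceptional set is allowed.

\begin{proposition}\label{prop:mean}
There are $w_1$ and $C$, depending only on $m$, with the following property. Let $q\le p^*$, $f\in\Lip$, $0<\eps\le1/2$, and let $\mu$ be a Borel probability measure on $\X$. Then some $h\in\N_{p,q}(w_1,\eps^{-C})$ satisfies $\norm h_\infty\le1$ and $\mu(|h-f|>\eps)\le\eps$.
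\end{proposition}

In particular, narrow networks with a polynomial product of Frobenius norms fit every $f\in\Lip$ within $\eps$ on every sample of polynomial size. No argument based on shattering such samples could therefore prove Theorem \ref{thm:main}.

\section{Concluding Remarks}
The advantage of the $L_{1,\infty}$ normalization suggested in \cite{xu} is real and exponential. Among all $L_{p,q}$ normalizations, it alone lets a network of bounded width approximate Lipschitz functions uniformly at polynomial capacity. Three questions remain. Our area argument needs $m\ge2$, and we do not know whether the separation persists for $m=1$. We do not know whether Proposition \ref{prop:mean} extends to $q>p^*$. Finally, we have not optimized $w_0(m)$, and it would be interesting to know the capacity at the minimal universal width $m+1$.

\begin{thebibliography}{99}
\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.
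\bibitem{golowich} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{Conference on Learning Theory}, 2018.
\bibitem{hanin} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem{hernandez} M.~Hernandez and E.~Zuazua. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.
\bibitem{jacot} A.~Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. In \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem{jiao} Y.~Jiao, Y.~Wang, and Y.~Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Applied and Computational Harmonic Analysis}, 65:249--278, 2023.
\bibitem{johnson} J.~Johnson. Deep, skinny neural networks are not universal approximators. arXiv:1810.00393, 2018.
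\bibitem{lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63:207--212, 1978.
\bibitem{maiale} F.~P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642, 2026.
\bibitem{nakhleh} J.~Nakhleh and R.~D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
\bibitem{neumayer} S.~Neumayer, A.~Goujon, P.~Bohra, and M.~Unser. Approximation of Lipschitz functions using deep spline neural networks. \emph{SIAM Journal on Mathematics of Data Science}, 5, 2023.
\bibitem{neyshabur} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{Conference on Learning Theory}, 2015.
\bibitem{park} S.~Park, C.~Yun, J.~Lee, and J.~Shin. Minimum width for universal approximation. In \emph{International Conference on Learning Representations}, 2021.
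\bibitem{salimans} T.~Salimans and D.~P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{shen} Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation characterized by number of neurons. \emph{Communications in Computational Physics}, 28, 2020.
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.
\bibitem{timor} N.~Timor, G.~Vardi, and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. In \emph{Algorithmic Learning Theory}, 2023.
\bibitem{vardi} G.~Vardi, G.~Yehudai, and O.~Shamir. Width is less important than depth in ReLU neural networks. In \emph{Conference on Learning Theory}, 2022.
\bibitem{xu} Y.~Xu and X.~Wang. Understanding weight normalized deep neural networks with rectified linear units. In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1810.01877.
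\bibitem{yang} Y.~Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. \emph{Constructive Approximation}, 62:329--360, 2025.
\bibitem{yarotsky} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.
\end{thebibliography}

\clearpage
\appendix
\noindent\textbf{Supplementary Material}

\section{Lemmas \ref{lem:relax} and \ref{lem:area}}
\subsection{Proof of Lemma \ref{lem:relax}}
\begin{proof}
If $q\le p^*$, then $s^*\ge p$ and $s\ge q$, so $\norm{W_i}_{s^*,s}\le\norm{W_i}_{p,q}$. If $q>p^*$, then $s=p^*$ and $\norm{W_i}_{p,p^*}\le d_i^\theta\norm{W_i}_{p,q}$. In both cases $\norm{W_i}_{s^*,s}\le c_i:=c\,d_i^\theta$ for $i\le k$, and $\norm{W_{k+1}}_{s^*}\le c_o$. For $i\le k$, divide $W_i$ by $c_i$ and $B_i$ by $c_1\cdots c_i$. Multiply $W_{k+1}$ by $c_1\cdots c_k$. Since $\sigma$ is positively homogeneous, the function is unchanged.
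\end{proof}

\subsection{Proof of Lemma \ref{lem:area}}
\begin{proof}
A matrix of rank at most one has $\A=0$: rotate so that its second column vanishes, multiply by $\mathrm{diag}(t,1/t)$, and let $t\to0$. So assume that $U$ has rank two. Then $S\mapsto|US|_r$ is a norm, and the infimum defining $\A(U)$ is attained. Both sides of the claim are unchanged when $U$ is replaced by $US$ with $\det S=1$, and both are homogeneous of degree two. We may thus assume that $\A(U)=|U|_r^2=1$.

Let $v,v'$ be an orthonormal basis of $\R^2$ and $S_t=e^tvv^T+e^{-t}v'v'^T$. The function
\[
|US_t|_r^r=\sum_{j:U_j\ne0}\big(e^{2t}\langle U_j,v\rangle^2+e^{-2t}\langle U_j,v'\rangle^2\big)^{r/2}
\]
is smooth and is minimal at $t=0$. Put $\rho_j=\norm{U_j}_2^r$ and $\alpha_j=|\langle U_j,v\rangle|/\norm{U_j}_2\in[0,1]$. Then $\sum_j\rho_j=1$, and the vanishing of the derivative at $t=0$ says that $\sum_j\rho_j\alpha_j^2=1/2$. Hence $\norm{Uv}_r^r=\sum_j\rho_j\alpha_j^r$ is at most $1/2$ if $r\ge2$, and at most $2^{-r/2}$ if $r\le2$, by Jensen's inequality. So $\norm{Uv}_r\le2^{-1/\bar r}$ for every unit vector $v$.

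For each column $a$ of $W$ we now have
\[
\norm{a^TU}_2=\sup_{\norm v_2=1}a^TUv\le2^{-1/\bar r}\norm a_{r^*}.
\]
Summing the $r$th powers gives $|W^TU|_r\le2^{-1/\bar r}$, and the claim follows.
\end{proof}

\section{Propositions \ref{prop:count} and \ref{prop:lower}}\label{app:lower}
A member of $\M_s(w,\gamma)$ has representations of arbitrarily large depth that satisfy the same constraints. Indeed, the output $W_{k+1}^Tz+B_{k+1}$ equals
\[
\gamma\,\sigma(W_{k+1}^Tz/\gamma+b)+B_{k+1}-\gamma b
\]
on $\X$ once $b$ is large. We may also pad every hidden layer with zero neurons to width exactly $w$.

\subsection{Proof of Proposition \ref{prop:count}}
\begin{proof}
Fix an approximating network for each $F_i$, with at least $K$ hidden layers, all of width $w$. For such a network let $z_j(x)$ be the output of the $j$th hidden layer after activation, with $z_0(x)=x$, and put $\bar z_j=z_j-z_j(0)$. The network computes $g\circ\bar z_K$, where $g:\R^w\to\R$ is piecewise affine and $\gamma$-Lipschitz for the $\ell_r$ norm.

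\emph{Step 1: two networks nearly share their first $K$ layers.}
Write $\sigma_\beta(u)=\sigma(u+\beta)-\sigma(\beta)$, which is 1-Lipschitz in each of $u$ and $\beta$. Coordinatewise,
\[
\bar z_j=\sigma_{\beta_j}(W_j^T\bar z_{j-1}),\qquad\beta_j=W_j^Tz_{j-1}(0)+B_j .
\]
On $\X$ we have $\norm{W_j^T\bar z_{j-1}}_r\le\norm{\bar z_{j-1}}_r\le\norm x_r\le m$. For $|u|\le m$, the value $\sigma_\beta(u)$ equals $u$ when $\beta\ge m$ and $0$ when $\beta\le-m$. We may therefore clip the entries of $\beta_j$ to $[-m,m]$ in this recursion.

Now $\bar z_K$ is determined by the entries of $W_j$ and $\beta_j/m$ for $j\le K$. These are at most $2Kw^2$ numbers in $[-1,1]$. Let $\delta=\eps/(2Kwm\gamma)$, and split $[-1,1]$ into $\lceil2/\delta\rceil\le5Kwm\gamma/\eps$ intervals of length at most $\delta$. If the asserted bound fails, there are two targets $F,F'$ whose networks have all these numbers within $\delta$ of each other. Since $\norm{(W_j-W_j')^Tz}_r\le w\delta\norm z_r$ and $\norm{\beta_j-\beta_j'}_r\le wm\delta$,
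\[
\norm{\bar z_j-\bar z_j'}_r\le\norm{\bar z_{j-1}-\bar z_{j-1}'}_r+2wm\delta\quad\text{on }\X .
\]
Hence $\norm{\bar z_K-\bar z_K'}_r\le\eps/\gamma$. It follows that the map
\[
\Phi=(g\circ\bar z_K,\ g'\circ\bar z_K)
\]
is within $2\eps$ of $(F,F')$ in each coordinate.

\emph{Step 2: the image of $\Phi$ is large.}
Let $Q$ be the rectangle given by transversality, and let $A=(F,F')|_Q$. The image of $A$ contains a square $\Sigma$ of half-side $3\eps$, with center $y_0$ say, so the affine map $A$ is injective. If $\norm{y-y_0}_\infty\le\eps$, the continuous map $u\mapsto y+u-\Phi(A^{-1}u)$ sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $u$, and then $\Phi(A^{-1}u)=y$. Thus $\Phi(Q)$ has area at least $4\eps^2$.

\emph{Step 3: the image of $\Phi$ is small.}
Cover $Q$ by finitely many polygons with nonempty, disjoint interiors, on each of which $\Phi$ is affine and no pre-activation of the first $K$ layers changes sign. On such a polygon, the derivative of $\bar z_K$ with respect to $(x_1,x_2)$ is
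\begin{equation}\label{eq:jac}
J=E_KW_K^T\cdots E_1W_1^TU_0,
\end{equation}
where the $E_j$ are diagonal matrices with entries in $\{0,1\}$ and $U_0=(e_1,e_2)\in\R^{m\times2}$. We have $\A(U_0)\le2^{2/r}\le4$ and $\norm{W_jE_j}_{r^*,r}\le1$. Lemma \ref{lem:area} and the choice of $K$ give
\[
\A(J)\le4\cdot2^{-2K/\bar r}\le\frac{\eps^2}{4\gamma^2}.
\]
Let $a\in\R^2$ be the gradient of either coordinate of $\Phi$ on the polygon. Since $g$ and $g'$ are $\gamma$-Lipschitz, $|\langle a,v\rangle|\le\gamma\norm{Jv}_r$ for all $v$. Therefore $\norm{S^Ta}_2\le\gamma|JS|_r$ for every $S$. Taking $\det S=1$ and applying Hadamard's inequality, we find that the Jacobian determinant of $\Phi$ has absolute value at most $\gamma^2\A(J)\le\eps^2/4$. As $Q$ has area at most $4$, the area of $\Phi(Q)$ is at most $\eps^2$. This contradicts Step 2.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
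\begin{proof}
By Lemma \ref{lem:relax}, it suffices to bound any $\gamma$ for which every $f\in\Lip$ is within $\eps$ of a member of $\M_r(w,\gamma)$.

\emph{The first term.} Here $r=\infty$ is allowed. We use the known fact that ReLU does not increase second-order variation (see \cite{neumayer,nakhleh} for results of this kind), and include the argument. For a continuous piecewise affine $u$ on $[-1,1]$, let $\var(u)$ be the total variation of its slope, where the slope is taken to be zero outside $[-1,1]$. This is a seminorm that vanishes on constants.

Let $I$ be a maximal interval on which $u\le0$. The slope $\alpha$ just to its left is at most $0$, and the slope $\beta$ just to its right is at least $0$. After the slopes on $I$ are replaced by zero, the variation across $I$ is $|\alpha|+|\beta|=|\beta-\alpha|$, which is no more than before. So $\var(\sigma\circ u)\le\var(u)$.

Restrict a network $h\in\M_r(w,\gamma)$ to the first coordinate axis, and form for each layer the vector of the variations of its neurons. For the input this vector has $\ell_r$ norm $2$. By H\"older's inequality its $\ell_r$ norm does not increase from one hidden layer to the next. Hence $\var(h)\le2\gamma$.

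Suppose that $h$ is within $\eps$ of $\dist(x_1,8\eps\Z)\in\Lip$, and let $n_0=\lfloor1/(4\eps)\rfloor$. On $2n_0$ consecutive intervals of length $4\eps$, the mean slope of $h$ is alternately at least $1/2$ and at most $-1/2$. So $\var(h)\ge2n_0$, and
\begin{equation}\label{eq:first}
\gamma\ge n_0\ge\frac1{5\eps},\qquad\log\gamma\ge\frac12\log\frac1\eps .
\end{equation}

\emph{The second term.} By \eqref{eq:first} we may assume that $rw^2\le\eps^{-m}$, and in particular that $r<\infty$. Let $n=\lfloor1/(48\eps)\rfloor$. Divide $\X$ into $n^m$ cubes of half-side $1/n$ with centers $a_j$. For $\xi\in\{0,1\}^{n^m}$ put
\[
F_\xi(x)=\frac{x_2}2+\frac12\sum_j\xi_j\,\sigma\Big(\frac1n-\norm{x-a_j}_\infty\Big).
\]
The summands are supported on different cubes, so $F_\xi\in\Lip$.

Suppose that $\xi_j=1$ and $\xi'_j=0$. In the slice through $a_j$, write $u=x-a_j$ and let
\[
Q=\Big\{\frac1{2n}\le u_1\le\frac1n,\ |u_2|\le\frac1{4n}\Big\},
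\]
a square of half-side $1/(4n)$. On $Q$ we have $\norm u_\infty=u_1$, so $(F_\xi,F_{\xi'})$ is affine with linear part $\frac12(u_2-u_1,u_2)$. The inverse of this linear part is $y\mapsto(2y_2-2y_1,2y_2)$, which has norm $4$ on $\ell_\infty$. The image of $Q$ thus contains a square of half-side $1/(16n)\ge3\eps$.

Proposition \ref{prop:count} now applies with $M=2^{n^m}$. By \eqref{eq:first} and $rw^2\le\eps^{-m}$, we have $K\lesssim r\log\gamma$ and $\log(5Kwm\gamma/\eps)\lesssim\log\gamma$. Therefore $\eps^{-m}\lesssim rw^2\log^2\gamma$.
\end{proof}

\section{Proposition \ref{prop:upper}}\label{app:upper}
We first set up the accounting and prove three lemmas. Define the \emph{price} of a network with $k$ hidden layers, possibly with several outputs, as
\[
\pi=4^{k/r}\prod_{i=1}^{k+1}\max\big(1,\norm{\tV_i}_{1,r}\big).
\]
When two networks are composed, the last matrix $\tV'$ of the first and the first matrix $\tV''$ of the second merge into $(e_1,\tV')\tV''$. The $\ell_1$ norm of each column of this product is at most $\max(1,\norm{\tV'}_{1,\infty})$ times that of the corresponding column of $\tV''$. So the price is submultiplicative under composition.

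\begin{lemma}\label{lem:transfer}
A scalar network with $k\ge1$, width at most $v$ and price $\pi$ computes a member of $\N_{p,q}(2v+2,\pi)$. The constant $c>0$ can be prescribed.
\end{lemma}
\begin{proof}
Put $M_i=\max(1,\norm{\tV_i}_{1,r})$. As in \cite{xu}, add to each hidden layer a neuron that holds the constant $1$. The matrices become $V_i=(e_1,\tV_i)$ for $i\le k$ and $V_{k+1}=\tV_{k+1}$, and no layer after the first has a bias. For $i\le k$ we have $\norm{V_i}_{p,r}\le R_i:=2^{1/r}M_i$. We claim that we can arrange
\begin{equation}\label{eq:transfer}
d_i\le2v+2,\qquad d_i^\theta\norm{V_i}_{p,q}\le4^{1/r}M_i\quad(i\le k),\qquad\norm{V_{k+1}}_p\le M_{k+1}.
\end{equation}
If $q\le p^*$ this already holds, because $r=q$ and $\theta=0$.

If $q>p^*$, then $r=p^*<\infty$. Let $a_j$ be the $\ell_p$ norm of the $j$th column of $V_i$, and let $n_j=\max(1,\lceil(v+1)(a_j/R_i)^r\rceil)$. Then $\sum_jn_j\le2v+2$. Replace neuron $j$ by $n_j$ copies, with incoming weights multiplied by $n_j^{-1/r}$ and outgoing weights multiplied by $n_j^{-1/p}$. The function is unchanged because $1/r+1/p=1$, and so are the $\ell_p$ norms of the columns of the next matrix. After this is done in every hidden layer, each column of $V_i$ has $\ell_p$ norm at most $R_i(v+1)^{-1/r}$. Thus $d_i^\theta\norm{V_i}_{p,q}\le d_i^{1/r}R_i(v+1)^{-1/r}\le2^{1/r}R_i$, which proves \eqref{eq:transfer}.

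The hidden matrices are nonzero, and the function is positively homogeneous in each $V_i$. Rescale each hidden matrix to norm $c$ and compensate in the output layer. This preserves the product of the norms, so the result follows from \eqref{eq:transfer}.
\end{proof}

For an integer $D\ge1$, call a network \emph{$D$-light} if it has $O(D)$ layers, and its input dimension, output dimension, width and all norms $\norm{\tV_i}_{1,1}$ are $O(1)$. Its price is then $e^{O(D)}$. A bounded number of light networks can be composed or run in parallel, where the identity $z=\sigma(z)-\sigma(-z)$ equalizes their depths. The $O(D)$-fold iterate of a fixed network with a hidden layer is light, and so are $\min$, $\max$ and $|\cdot|$. An affine map in bounded dimension with coefficients of size $e^{O(D)}$ is also light: apply a scaled-down copy of it, and then iterate $z\mapsto2\sigma(z)-2\sigma(-z)$.

\begin{lemma}\label{lem:floor}
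Let $0<\delta\le1$ and $R\ge1$, with $R$ and $1/\delta$ at most $e^{O(D)}$. There are $D$-light networks $\saw$ and $\phi_\delta$ such that, for $t\in[0,R]$,
\[
\saw(t)=\dist(t,2\Z),\qquad\phi_\delta(t)=\lfloor t\rfloor\quad\text{whenever }t-\lfloor t\rfloor\le1-\delta .
\]
\end{lemma}
\begin{proof}
On $[0,1]$, the $b$-fold iterate of the tent map $2\sigma(u)-4\sigma(u-\frac12)$ equals $\dist(2^bu,2\Z)$; see \cite{telgarsky}. Take $b=\lceil\log_2(R+1)\rceil$ and $u=2^{-b}t$. This gives $\saw$ on $[0,R+1]$. If $t-\lfloor t\rfloor\le1-\delta$, then
\[
e=\frac12-\frac{\saw(t+\delta)-\saw(t)}{2\delta}
\]
equals $0$ when $\lfloor t\rfloor$ is even and $1$ when it is odd. In both cases $|\saw(t)-e|=t-\lfloor t\rfloor$. Put $\phi_\delta(t)=t-|\saw(t)-e|$.
\end{proof}

\begin{lemma}\label{lem:table}
Let $a,v,P$ be positive integers with $a=O(1)$, and let $y_0,\dots,y_{P-1}\in[0,1]$. There is a network of width at most $2v+a+5$ that maps each $z\in[0,\infty)^a$ to $(z,g(z_1))$, where $g\ge0$ and $g(u)=y_u$ for $u=0,\dots,P-1$. Its price satisfies
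\[
\log\pi\lesssim\log(2Pv)+\frac{P}{rv^2}.
\]
\end{lemma}
\begin{proof}
Let $G=\lceil P/v^2\rceil$ and extend the list $y$ by zeros. Let $\Lambda(u)=\sigma(u+1)-2\sigma(u)+\sigma(u-1)$, which on $\Z$ is the indicator of $0$. For $b=0,\dots,G-1$, put $t=z_1-bv^2$ and
\begin{gather*}
\alpha=\sum_{i=1}^{v-1}\big(\sigma(t-iv+1)-\sigma(t-iv)\big),\qquad\beta=\sigma(t)-\sigma(-t)-v\alpha,\\
g_b=\sum_{j=0}^{v-1}\sigma\Big(\sum_{i=0}^{v-1}y_{bv^2+iv+j}\,\Lambda(\alpha-i)+\Lambda(\beta-j)-1\Big)\ge0 .
\end{gather*}
If $t$ is an integer, then $\alpha\in\{0,\dots,v-1\}$, and $\beta=t-v\alpha$ lies in $\{0,\dots,v-1\}$ exactly when $0\le t<v^2$. In that case $g_b=y_{z_1}$, and for the other integers $g_b=0$. So $g=\sum_bg_b$ has the required values.

Each $g_b$ is a network with three hidden layers of width at most $2v+4$. Its four matrices have $L_{1,1}$ norm at most some $H=(2Pv)^{O(1)}$, with $H\ge1$. Let $\eta=1/(GH)$. In the $i$th of these four layers, multiply the weights by $\eta$ and the biases by $\eta^i$. The resulting block computes $\eta^4g_b$, and its matrices have $L_{1,1}$ norm at most $1/G$.

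Place the $G$ blocks one after another in $3G$ hidden layers. Beside them put $a$ neurons that carry $z$, and one neuron that starts at zero and accumulates the outputs of the blocks. These $a+1$ quantities are nonnegative, so they pass through $\sigma$ unchanged. Each hidden matrix is a sum of two matrices. The first has at most $a+1$ nonzero entries, all equal to $1$ and in different columns. The second has $L_{1,1}$ norm at most $2/G$. So each hidden matrix has $L_{1,r}$ norm at most $(a+1)^{1/r}(1+2/G)$.

The output layer returns $z$, together with $\eta^{-4}$ times the sum of the accumulator and the output of the last block. Its norm is at most $a+2\eta^{-4}$. Therefore
\[
\pi\le(4a+4)^{3G/r}\,e^6\,\big(a+2(GH)^4\big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
Let $f\in\Lip$ and $\tilde f=f+1$, which takes values in $[0,2]$. Assume $w\ge8$ and put
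\[
n=\Big\lceil\frac2\eps\Big\rceil,\qquad v=\min\Big(\Big\lfloor\frac w8\Big\rfloor,\lceil n^{m/2}\rceil\Big),\qquad D=\Big\lceil\log n+\frac{n^{m/2}}{v\sqrt r}\Big\rceil,\qquad P=\Big\lceil\frac{(4n)^m}{D}\Big\rceil .
\]

\emph{The data.} For $j\in\{0,\dots,2n\}^m$ define
\[
Y(j)=\lfloor n\tilde f(j/n-\mathbf 1)\rfloor\in\{0,\dots,2n\},\qquad\iota(j)=\sum_{i=1}^mj_i(4n)^{i-1}<(4n)^m .
\]
Since $\tilde f$ is 1-Lipschitz,
\begin{equation}\label{eq:grid}
|Y(j)/n-\tilde f(x)|\le\eps\quad\text{whenever }\norm{j-n(x+\mathbf 1)}_\infty\le1 .
\end{equation}
We also have $|Y(j)-Y(j')|\le|\iota(j)-\iota(j')|$. If $j$ and $j'$ differ only in the first coordinate, this follows from the Lipschitz property. Otherwise the right side is at least $2n$. Hence
\[
y(\ell)=\min\Big(2n,\ \min_j\big(Y(j)+|\ell-\iota(j)|\big)\Big)
\]
is a 1-Lipschitz map $\Z\to\{0,\dots,2n\}$ with $y(\iota(j))=Y(j)$. For $0\le u<P$ put
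\[
\beta_{u,i}=y(Du+i)-y(Du+i-1)+1\in\{0,1,2\},\qquad\zeta_u=\sum_{i=1}^D2\beta_{u,i}5^{-i}\in[0,1].
\]

\emph{The encoder.} We use the classical covering by $m+1$ shifted grids. Let $\delta=1/(4m+4)$. For $s=0,\dots,m$ let $t^s_i=n(x_i+1)+s/(m+1)$, and let $j^s$ be the vector with entries $\lfloor t_i^s\rfloor\in\{0,\dots,2n\}$. Each $j^s$ satisfies the condition in \eqref{eq:grid}. By Lemma \ref{lem:floor} with $R=(4n)^m$, a $D$-light network computes
\begin{gather*}
\iota^s=\sum_{i=1}^m\phi_\delta(t^s_i)(4n)^{i-1},\qquad u^s=\sigma\big(\phi_{1/D}(\iota^s/D)\big),\qquad l^s=\sigma(\iota^s-Du^s),\\
\chi^s=\frac2\delta\min_i\sigma\big(\dist(t^s_i,\Z)-\delta\big),
\end{gather*}
where $\dist(t,\Z)=\saw(2t)/2$. The encoder outputs the nonnegative numbers $u^s,l^s,\chi^s$ for all $s$. If $\chi^s>0$, then $\iota^s=\iota(j^s)$, and $u^s$ and $l^s$ are its quotient and remainder modulo $D$.

For each $i$, the points $t_i^0,\dots,t_i^m$ are equally spaced modulo $1$, so at most one of them is at distance less than $2\delta$ from $\Z$. There are $m$ coordinates and $m+1$ shifts. Hence for every $x\in\X$ some $s$ has $\chi^s\ge2$.

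\emph{The tables.} Apply Lemma \ref{lem:table} in succession $2(m+1)$ times, permuting coordinates as needed. For each $s$ this appends two nonnegative numbers to the state. When $\chi^s>0$, they are $y(Du^s)/(2n)$ and $\zeta_{u^s}$.

\emph{The decoder.} Consider the fixed network
\begin{gather*}
(\zeta,l,Z)\mapsto\big(5\zeta-2\beta,\ \sigma(l-1),\ Z+\min(\beta,2l)\big),\\
\beta=\sigma(5\zeta-1)-\sigma(5\zeta-2)+\sigma(5\zeta-3)-\sigma(5\zeta-4).
\end{gather*}
Start it at $(\zeta_u,l,y(Du)-l)$, where $0\le l<D$ is an integer. At step $i\le D$ we have $5\zeta\in[2\beta_{u,i},2\beta_{u,i}+1]$, so $\beta=\beta_{u,i}$. This digit is added to $Z$ if $i\le l$, and nothing is added if $i>l$. After $D$ steps, $Z=y(Du+l)$.

Run these $D$ steps for each $s$, call the results $Z^s$, and output
\[
h(x)=\max_s\min(Z^s/n,\ \chi^s)-1 .
\]
The decoder is $D$-light. If $\chi^s=0$, the $s$th minimum is at most $0\le\tilde f(x)$. If $\chi^s>0$, then $Z^s=Y(j^s)$, and the minimum is at most $\tilde f(x)+\eps$ by \eqref{eq:grid}. If $\chi^s\ge2$, the minimum equals $Y(j^s)/n\ge\tilde f(x)-\eps$. Therefore $\norm{h-f}_\infty\le\eps$.

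\emph{The cost.} The whole network has width at most $2v+O(1)$, and
\[
\log\pi\lesssim D+\log(2Pv)+\frac{P}{rv^2}\lesssim D,
\]
because $\log(2Pv)\lesssim\log n\le D$ and $n^m/(rv^2)\le D^2$. Lemma \ref{lem:transfer} turns it into a WN-DNN of capacity at most $\pi$ and width at most $4v+O(1)$. This width is at most $w$ once $w\ge w_0(m)$. Finally, for either value of $v$, we have $D\lesssim\log(1/\eps)+\eps^{-m/2}/(w\sqrt r)$.
\end{proof}

\section{Theorem \ref{thm:shallow}}
\begin{proof}
We must show that $\log(N\gamma)\gtrsim N/(rw^2)$. Since $N\gamma\ge2$, we may assume that $rw^2\le N$. Let $L=\lceil N\gamma\rceil$. For $\xi\in\{0,\dots,L-1\}^{N-1}$ put
\[
F_\xi(x)=\frac12\sigma\Big(\frac{x_2+1}2\Big)+\frac1{4NL}\sum_{i=1}^{N-1}\xi_i\,\sigma\Big(x_1-\frac iN\Big).
\]
After the inner weights are normalized, each term of the sum has coefficient at most $1/(2N)$. So $F_\xi\in\mathcal S_N$.

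Let $i$ be the first index at which $\xi$ and $\xi'$ differ. In any slice let $Q=[i/N,(i+1)/N]\times[-1,1]$. On $Q$ the pair $(F_\xi,F_{\xi'})$ is affine, with linear part
\[
u\mapsto(\lambda u_1+u_2/4,\ \lambda'u_1+u_2/4),\qquad0\le\lambda,\lambda'\le\frac14,\qquad|\lambda-\lambda'|\ge\frac1{4NL}.
\]
Let $\delta=1/(16N^2L)$. The preimage $u$ of a vector of $\ell_\infty$ norm at most $\delta$ satisfies $|u_1|\le8NL\delta=1/(2N)$ and $|u_2|\le4\delta+|u_1|\le1$. So the functions $F_\xi$ are pairwise $\delta$-transversal.

Apply Lemma \ref{lem:relax} and Proposition \ref{prop:count} with $\eps=\delta/3$. All of $N,\gamma,r,w$ are at most $L$, so $K\lesssim r\log L$ and $\log(5Kwm\gamma/\eps)\lesssim\log L$. We obtain
\[
(N-1)\log L\lesssim rw^2\log^2L .
\]
Since $\log L\le2\log(N\gamma)$, the theorem follows.
\end{proof}

\section{Propositions \ref{prop:square} and \ref{prop:mean}}
\subsection{Proof of Proposition \ref{prop:square}}
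\begin{proof}
For $|t|\le1$ we have $t^2=2\int_0^1(\sigma(t-b)+\sigma(-t-b))\,db$. The midpoint sums converge uniformly, and after the inner weights are normalized, their coefficients add up to $4\int_0^1(1+b)\,db=6$. So $F/12$ is in the closure of $\bigcup_N\mathcal S_N$, and the first assertion follows from \eqref{eq:xu}.

Now let $(p,q)\ne(1,\infty)$. We may enlarge $w$ so that $w\ge m$. Since $r<\infty$ and $p^*>1$, there is $s\in[r,p^*]$ with $1<s<\infty$, and $h\in\M_s(w,\gamma)$ by Lemma \ref{lem:relax}. Let $\Delta(A)$ be the product of the two largest singular values of $A$. This is the operator norm of the second exterior power of $A$, so it is continuous and submultiplicative.

Consider the compact set of $w\times w$ matrices $W$ with $\norm W_{s^*,s}\le1$. On this set $\Delta(W)\le w^2$ and $\norm{W^T}_{\ell_s\to\ell_s}\le1$. If $\norm{W^Tz}_s=\norm z_s=1$, then equality holds in H\"older's inequality for $z$ and every column of $W$. As $1<s<\infty$, the columns are then proportional, and $\Delta(W)=0$. Put $\omega=(w+1)^{-10}$. By compactness there is $\eta\in(0,1)$, depending only on $w$ and $s$, such that
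\begin{equation}\label{eq:near}
\norm{W^T}_{\ell_s\to\ell_s}\ge1-\eta\quad\Longrightarrow\quad\Delta(W)\le\omega .
\end{equation}
Let $b=(2/\eta)\log(w^2/\omega)$, and let $K$ be the least integer with $(w+1)^K\ge8w\gamma^{1+b/2}$. As in Section \ref{app:lower}, represent $h$ with at least $K$ hidden layers, and pad the hidden matrices with zeros to size $w\times w$.

Let $\eps=\norm{F-h}_\infty$. We may assume that $\eps\le1/4$, since otherwise $a=2$ works. Then $|h(e_1)-h(0)|\ge1/2$, so the product of the $\ell_s$ operator norms of the hidden matrices is at least $1/(2\gamma)$. Hence at most $\log(2\gamma)/\eta\le(2/\eta)\log\gamma$ layers violate the hypothesis of \eqref{eq:near}. Every matrix $J$ of the form \eqref{eq:jac} thus has $\Delta(J)\le\gamma^b\omega^K$. So there is a Euclidean unit vector $v\in\R^2$, depending on $J$, with
\[
\norm{Jv}_s\le w\norm{Jv}_2\le w\sqrt{\Delta(J)}\le w\gamma^{b/2}(w+1)^{-5K}.
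\]

Fix a slice. Since $w$ lines cut a convex polygon into at most $(w+1)^2$ parts, the first $K$ layers cut the slice into at most $1/\ell$ convex polygons, where $\ell=(w+1)^{-2K}$. One of them has area at least $4\ell$. Let $J$ and $v$ belong to this polygon. Its projection orthogonal to $v$ has length at most $4$, so it contains a segment of length $\ell$ parallel to $v$.

On this segment the oscillation of $F$ is at least $\ell^2/4$. The oscillation of $h$ is at most $\gamma\norm{Jv}_s\le\ell^2/8$, by the choice of $K$. Hence $\eps\ge\ell^2/16=(w+1)^{-4K}/16$. By the minimality of $K$ and $\gamma\ge2$, this is at least $\gamma^{-a}$ for some $a$ depending only on $w$ and $s$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mean}}
\begin{proof}
We encode the input as one scalar, as in \cite{park}, and store the table by means of \eqref{eq:kink}.

It suffices to find a network of width $O(1)$ with $\prod_{i\le k+1}M_i\le\eps^{-O(1)}$, where $M_i=\max(1,\norm{\tV_i}_{1,1})$. Indeed, for $i\le k$ divide $W_i$ by $M_i$ and $B_i$ by $M_1\cdots M_i$, and compensate in $W_{k+1}$. The hidden $L_{p,q}$ norms are then at most $1$, and the output norm is at most $\prod_iM_i$. One unused neuron per layer, with a suitable bias, makes the hidden norms exactly $1$. Since $\theta=0$, the capacity is at most $\prod_iM_i$. Like the price, this product is submultiplicative under composition, and it is $e^{O(D)}$ for a $D$-light network.

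Take $n$, $\iota$ and $y$ from the proof of Proposition \ref{prop:upper}. Put $N=(4n)^m$, $D=\lceil\log n\rceil$ and $\delta=\eps/m$. For $\tau\in[0,1)$ let $t_i=n(x_i+1)+\tau$, and call $x$ bad if some $t_i$ has fractional part above $1-\delta$. Averaging over $\tau$, we can fix $\tau$ so that the bad set has $\mu$-measure at most $m\delta=\eps$. Outside the bad set, a $D$-light network computes $\ell/N$, where $\ell=\iota(\lfloor t\rfloor)+1\in\{1,\dots,N\}$. Put $\nu_0=0$ and $\nu_i=y(i-1)/(2n)\in[0,1]$ for $1\le i\le N$. By \eqref{eq:grid}, $|2\nu_\ell-1-f(x)|\le\eps$.

Define $b_0=0$, $\lambda_0=1$ and, for $1\le i\le N$,
\[
b_i=\frac iN+\frac{\nu_i}{4N^3},\qquad\lambda_i=N(b_i-b_{i-1}),\qquad a_i=\frac{\lambda_i}{\lambda_{i-1}}-1,\qquad\psi_i(z)=z+a_i\,\sigma(z-b_{i-1}).
\]
Then $|\lambda_i-1|\le1/(4N^2)$, so $|a_i|\le N^{-2}$. By induction, $\psi_i\circ\cdots\circ\psi_1$ is increasing, sends $j/N$ to $b_j$ for $0\le j\le i$, and has slope $\lambda_i$ to the right of $(i-1)/N$. Thus $\psi_N\circ\cdots\circ\psi_1$ sends $\ell/N$ to $b_\ell$. By \eqref{eq:kink}, it is computed on $[0,\infty)$ by a network of width two whose $N+1$ matrices have $L_{1,1}$ norm at most $1+5/N$. These matrices contribute a factor of at most $e^{10}$.

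Finally, $\nu_\ell=4N^2\dist(Nb_\ell,\Z)$. By Lemma \ref{lem:floor}, a $D$-light network computes $2\nu_\ell-1$ from $b_\ell$ and clips the result to $[-1,1]$. The composition of the three networks has the required properties.
\end{proof}

\end{document}
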